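# Truthful Pricing of Federated Learning under Noisy Tests: The First Unknown Moment Sets the Trade-off

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Performance-based auctions for federated learning rank a buyer by her bid times the improvement her model shows on a test set. They are truthful when income is computed from the test. Real income comes from production, however, and winners tend to have had lucky tests. We ask how nearly truthful for production income any auction can be. We assume values and improvements in $[0,1]$, bids placed before testing, bounded payments, and independent zero-mean sub-Gaussian test errors of scale $\sigma$ whose laws lie in a known family. Let $r$ be the order of the first moment on which two laws of the family differ. Among auctions that release $K\le N/2$ models to $N$ buyers and lose at most $\ell$ welfare per model, the smallest possible gain from misreporting is $\Theta(\sigma^{2r}/\ell^{2r-1})$. This holds for $\ell$ between $4\sigma\sqrt{\ln(eN/K)}$ and a small constant. The same rate holds for the seller's profit, above a corresponding noise floor. In these ranges, exact truthfulness is possible if and only if the error law is known exactly. If nothing beyond the sub-Gaussian bound is known, the rate is $\sigma^4/\ell^3$, and an exactly truthful single-winner auction guarantees at most twice the welfare fraction of a lottery.

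## 1 INTRODUCTION

A buyer of federated learning (FL) usually knows what one unit of model improvement is worth to her. She does not know how much improvement the seller's data will bring. Li et al. [8] therefore let her bid a rate. The seller trains and tests a model with every buyer, and ranks buyers by bid times test improvement. The resulting auctions are truthful, exactly or approximately, for utility computed from the *test* improvement.

Buyers are paid by their *production* improvement, which differs from the test by a zero-mean error of scale $\sigma$. One might expect such an error to average out of a risk-neutral buyer's incentives. It does not, because winning is correlated with the error. In the limited-winner auction of [8], a buyer can gain an amount of order $\sigma$ by shading her bid (Example 2.2). This paper answers the following question.

*How nearly truthful for production utility can an auction be if it sees only bids and test results, and what does this cost in welfare or profit?*

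**Challenges.** Two features separate this problem from standard auction design.

*C1. One number is used twice.* The test result decides the allocation. It is also the only estimate of the quantity by which a truthful payment must be scaled.

*C2. The error law is uncertain.* The size of the selection bias depends on the error law. A single payment rule must serve every law that the seller cannot exclude.

**Contributions.** Our results hold in the model of Section 3.

*1) A tight trade-off for every family of error laws.* If the first undetermined moment has order $r$, the optimal incentive error at loss $\ell$ is $\Theta(\sigma^{2r}/\ell^{2r-1})$. This holds for welfare and for profit, for $\ell$ between a noise floor and a small constant (Theorem 3.1). The constants do not depend on the numbers of buyers and winners.

*2) A perturbed auction template.* One modification of the template of [8] attains all these rates without extra training. Under the sub-Gaussian assumption alone, it keeps exact test truthfulness and reduces the production error from order $\sigma$ to order $\sigma^4/\ell^3$. If the error law is known, a version of it is exactly truthful in production.

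*3) Limits on exact and deterministic auctions.* Under the sub-Gaussian assumption alone, an exactly truthful auction guarantees at most a $2K/(N-K+1)$ fraction of the optimal welfare. A deterministic auction with error much smaller than $\sigma$ does little better (Theorem 6.4).

## 2 BACKGROUND

There are $N$ buyers. Buyer $i$ has a private rate $v_i$, a production improvement $\bar\alpha_i$ and a test improvement $\hat\alpha_i$. She bids $b_i$. Her model is worth $w_i=v_i\bar\alpha_i$. A mechanism maps $(\mathbf b,\hat{\boldsymbol\alpha})$ measurably to winning probabilities $x_i$ and expected payments $p_i$.

### 2.1 Test and Production Truthfulness

A mechanism is *test-truthful* if, for every fixed $\hat{\boldsymbol\alpha}$ and $\mathbf b_{-i}$, the bid $v_i$ maximizes $v_i\hat\alpha_ix_i-p_i$. The buyer's expected production utility is instead
$$u_i(b_i)=\mathbb E\,[\,v_i\bar\alpha_i\,x_i(\mathbf b,\hat{\boldsymbol\alpha})-p_i(\mathbf b,\hat{\boldsymbol\alpha})\,],$$
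where the expectation is over the test errors.

**Definition 2.1.** A mechanism is *$\omega$-production-truthful* if
$$u_i(v_i)\ge\max\{u_i(b_i),0\}-\omega$$
for all $i$, $v_i$, $\mathbf b$, $\bar{\boldsymbol\alpha}$ and all admissible error laws.

The buyer need not know $\bar{\boldsymbol\alpha}$. By linearity, the definition says that truthful bidding is within $\omega$ of optimal, and of staying out, whatever she believes about the improvements.

### 2.2 The Existing Auctions

The auction K-FLA of [8] releases models to the $K$ highest scores $b_i\hat\alpha_i$ and charges the $(K+1)$-th score. For profit, [8] applies the exponential mechanism and the random sampling mechanism (RSM) to the same scores. Theorem 4.3 of [8] bounds the gap between test and production utility in K-FLA by $O(\sigma\sqrt{\ln(1/\delta)})$ with probability $1-\delta$. A gap of order $\sigma$ does affect incentives.

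**Example 2.2.** Let $K=1$ and $N=2$. Buyer 1 has $v_1=1$, $\bar\alpha_1=1/2$ and a test error of $\pm\sigma$ with equal probability. Buyer 2 has score $1/2+\sigma/2$ with no error. If buyer 1 bids truthfully, she wins half the time and overpays by $\sigma/2$. Her utility is $-\sigma/4$, while a low bid gives her $0$.

## 3 A PERTURBED FL AUCTION PARADIGM

**Assumption 1.** Rates, bids and production improvements lie in $[0,1]$. Bids are submitted before the tests. Mechanisms satisfy $|p_i|\le1+|\hat\alpha_i|$.

**Assumption 2.** We have $\hat\alpha_i=\bar\alpha_i+\eta_i$ with $\eta_i=\sigma\xi_i$ and $0<\sigma\le1/4$. The $\xi_i$ are independent, and each has some law from a nonempty family $\mathcal F$. The seller knows $\sigma$ and $\mathcal F$. Every law in $\mathcal F$ satisfies
$$\mathbb E\,e^{\lambda\xi}\le e^{\lambda^2/2}\quad\text{for all }\lambda\in\mathbb R.\tag{1}$$

Condition (1) implies mean zero, variance at most 1, and a bound on each absolute moment that depends only on its order. The error assumption of [8] corresponds to the family $\mathcal F_{\rm all}$ of all laws satisfying (1). Independence across buyers and $\bar\alpha_i\ge0$ are restrictions that we add.

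Let $r=r(\mathcal F)\ge2$ be the least order at which two laws of $\mathcal F$ have different moments. Sub-Gaussian laws are determined by their moments, so $r=\infty$ exactly when $\mathcal F$ is a single law.

**Desiderata.** In the *welfare problem*, at most $K\le N/2$ buyers may win, and $\overline{\rm OPT}({\rm SW})$ is the sum of the $K$ largest $w_i$. In the *profit problem*, any number may win, and $\overline{\rm OPT}({\rm SP})=\max_{\pi\ge0}\pi\,|\{i:w_i\ge\pi\}|$. A mechanism has *loss at most $\ell$* if, on every instance with truthful bids,
$$\mathbb E\sum_iw_ix_i\ge\overline{\rm OPT}({\rm SW})-K\ell,\qquad\text{respectively}\qquad\mathbb E\sum_ip_i\ge\overline{\rm OPT}({\rm SP})-N\ell.$$
Let $\omega^*(\ell)$ be the infimum of $\omega$ over $\omega$-production-truthful mechanisms with loss at most $\ell$. Define the noise floor
$$\ell_{\min}=\begin{cases}4\sigma\sqrt{\ln(eN/K)}&\text{for welfare,}\\ 10\sigma\sqrt{\ln(1/\sigma)}+8/\sqrt N&\text{for profit.}\end{cases}$$

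**Theorem 3.1.** *Let Assumptions 1 and 2 hold, and consider either problem.*

*(a) If $r<\infty$, there are $\gamma,C,\ell_0>0$, depending only on $\mathcal F$, such that*
$$\gamma\,\frac{\sigma^{2r}}{\ell^{2r-1}}\le\omega^*(\ell)\le C\,\frac{\sigma^{2r}}{\ell^{2r-1}}\qquad\text{whenever }\ell_{\min}\le\ell\le\ell_0.$$

*(b) If $\mathcal F$ is a single law, then for every $\ell\ge\ell_{\min}$ there is a $0$-production-truthful mechanism with loss at most $\ell$.*

The upper bounds follow from Theorems 3.3, 4.1 and 5.1 with $\tau=\ell/8$. The lower bound is Theorem 6.2. Table 1 lists some cases.

**Table 1: Optimal incentive error in the range of Theorem 3.1.**

| What the seller knows about $\xi_i$, besides (1) | $r$ | Order of $\omega^*(\ell)$ |
|---|---|---|
| Nothing | 2 | $\sigma^4/\ell^3$ |
| It is one of two given Gaussians | 2 | $\sigma^4/\ell^3$ |
| Its variance is $1/2$ | 3 | $\sigma^6/\ell^5$ |
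| It is symmetric with variance $1/2$ | 4 | $\sigma^8/\ell^7$ |
| Its law | $\infty$ | $0$ |

### 3.1 The Template

Fix $\tau\ge\sigma/2$. Fix a *reference law* $\mu_0$ that satisfies (1) and shares its first $r-1$ moments with the laws in $\mathcal F$. Any member of $\mathcal F$ qualifies. When $r=2$, so does the point mass $\delta_0$.

Let $k(t)=\max\{0,1-(t-3)^2\}$, and let $q$ be the probability density on $[2,4]$ proportional to $k^{3r}$. If $r=\infty$, let $q$ be any density on $[2,4]$.

> **Mechanism 1: Perturbed FL auction template**
>
> 1. **Bids and tests.** Collect the bids, train the models, and observe $\hat{\boldsymbol\alpha}$.
> 2. **Perturbation.** Independently for each $i$, draw $\eta_i'$ with $\eta_i'/\sigma\sim\mu_0$ and a handicap $\zeta_i$ with $\zeta_i/\tau\sim q$. Set $\tilde\alpha_i=\hat\alpha_i+\eta_i'$.
> 3. **Thresholds.** Compute $T_i\ge0$ without using $b_i,\hat\alpha_i,\eta'_i$ or $\zeta_i$.
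> 4. **Allocation and payment.** Buyer $i$ wins if $b_i\tilde\alpha_i>T_i+\zeta_i$. She then pays $c_i(\hat\alpha_i-\eta_i')$, where $c_i=(T_i+\zeta_i)/\tilde\alpha_i$ is her critical bid. Losers pay nothing.

The artificial error is added when selecting and subtracted when billing. A winner has $0<c_i<1$, so the payment bound in Assumption 1 holds. A realized payment can be negative if $\mu_0\ne\delta_0$.

**Remark 1.** If $\mu_0=\delta_0$, a winner pays $T_i+\zeta_i$, which does not depend on her own reports. The mechanism is then test-truthful. Like K-FLA, it remains so if she can also misreport $\hat\alpha_i$.

**Lemma 3.2.** *Let $\eta,\eta'$ be independent, with finite moments that agree up to order $r-1$. Put $\Delta=\eta-\eta'$ and $z=\eta+\eta'$. Then $\mathbb E[\Delta z^j]=0$ for $0\le j\le r-2$, and $\mathbb E[\Delta z^{r-1}]=\mathbb E\eta^r-\mathbb E\eta'^r$.*

*Proof.* The polynomial $\Delta z^j$ is antisymmetric in $(\eta,\eta')$. It is therefore a combination of terms $\eta^m\eta'^n-\eta^n\eta'^m$ with $m+n=j+1$. Such a term has mean zero if $m,n<r$. For $j\le r-1$, the only other term is $\eta^r-\eta'^r$, which occurs for $j=r-1$ with coefficient 1. □

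**Theorem 3.3.** *If $r<\infty$, Mechanism 1 is $C\sigma^{2r}/\tau^{2r-1}$-production-truthful, where $C$ depends only on $r$. If $\mathcal F=\{\mu_0\}$, it is $0$-production-truthful.*

*Proof.* Fix a buyer, drop her index, and write $a=\bar\alpha$. Condition on $T$, which is independent of $(\eta,\eta',\zeta)$ and unaffected by her bid. Put $c=\infty$ if $\tilde\alpha=a+z\le0$. Then
$$u(b)=\mathbb E\big[\mathbf 1[c<b]\,\big((v-c)a-c\Delta\big)\big].\tag{2}$$
Since $u(0)=0$, it suffices to bound $u(b)-u(v)$.

Suppose first that $\eta$ and $\eta'$ have the same law. Swapping them fixes $c$ and negates $\Delta$. Hence $u(b)=a\,\mathbb E[(v-c)\mathbf 1[c<b]]$, which is maximized at $b=v$.

Now let $r<\infty$. Dividing $a,\eta,\eta',\zeta,T$ by $\tau$ divides $u$ by $\tau$. We may thus take $\tau=1$, allow any $a\ge0$, and let the errors have scale $s=\sigma/\tau\le2$. We must show that $u(b)-u(v)\le Cs^{2r}$. Below, $C$ and $\gamma$ denote positive constants that depend only on $r$.

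*Case 1: $a\le1$.* Winning requires $a+z>2$, and so $z>1$. By (2), every bid satisfies $|u(b)|\le\mathbb E[z^{2r}(1+|\Delta|)]\le Cs^{2r}$.

*Case 2: $a>1$.* Given $(\eta,\eta')$, the variable $ca$ has the following density at $t\in(0,a]$:
$$\Psi_t(z)=(1+z/a)\,q(t+tz/a-T).$$
This expression is zero when $a+z\le0$, as it should be. Put
$$G(t)=\mathbb E\,\Psi_t(z),\qquad H(t)=(t/a)\,\mathbb E[\Delta\Psi_t(z)].$$
Then $u(b)=\int_0^{ba}[(va-t)G(t)-H(t)]\,dt$. Whether $b>v$ or $b<v$, it follows that
$$u(b)-u(v)\le\int_0^a\big(|H(t)|-|t-va|\,G(t)\big)_+\,dt.\tag{3}$$
We claim that, for every $t\in(0,a]$,
$$G\le C\qquad\text{and}\qquad|H|\le Cs^rG^{2/3}.\tag{4}$$

The first bound holds because $q$ is bounded. For the second, let $\rho=k(t-T)\in[0,1]$. The function $k$ is 2-Lipschitz, and $|q^{(j)}|\le Ck^{3r-j}$ for $j\le r-1$. Since $t/a\le1$ and $1/a\le1$,
$$|\Psi_t^{(j)}(y)|\le C(1+|y|)(\rho+|y|)^{3r-j}\qquad(0\le j\le r-1).\tag{5}$$

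If $\rho\le8s$, Hölder's inequality and (5) give
$$|H|^3\le G^2\,\mathbb E[|\Delta|^3\Psi_t(z)]\le Cs^{3r}G^2.$$

If $\rho>8s$, expand $\Psi_t$ about $0$ up to degree $r-2$. By Lemma 3.2, the polynomial part contributes nothing to $H$. By (5), the remainder gives
$$|H|\le C\,\mathbb E\big[|\Delta|\,|z|^{r-1}(1+|z|)(\rho+|z|)^{2r+1}\big]\le Cs^r\rho^{2r+1}.$$
By Chebyshev's inequality, $|z|\le2s$ with probability at least $1/2$. On this event, $1+z/a\ge3/4$ and $k(t+tz/a-T)\ge\rho-4s\ge\rho/2$. Hence $G\ge\gamma\rho^{3r}$, and (4) follows.

Finally, write $d=|t-va|$. By (4), the integrand of (3) is at most $Cs^r$. It is positive only if $G^{1/3}<Cs^r/d$, in which case $|H|\le Cs^{3r}/d^2$. Therefore
$$u(b)-u(v)\le C\int_0^\infty\min\{s^r,\;s^{3r}/d^2\}\,\mathrm dd=2Cs^{2r}.\qquad\square$$

The exponent $2r$ has a simple reading. Payments are biased by about $s^r$. This changes the buyer's preferred decision only within about $s^r$ of her break-even point, so her gain is the product of the two.

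## 4 RELEASING MODELS TO LIMITED WINNERS

> **Sub-mechanism 2: Perturbed K-FLA**
>
> Let $\tilde\phi_j=b_j\tilde\alpha_j-\zeta_j$. Let $T_i$ be the larger of $0$ and the $K$-th highest of the scores $\tilde\phi_j$, $j\ne i$.

At most $K$ buyers win. Ties have probability zero, so the winning set $W$ almost surely maximizes $\sum_{i\in S}\tilde\phi_i$ over $|S|\le K$.

**Theorem 4.1.** *Sub-mechanism 2 has welfare loss at most $4\tau+2\sigma\sqrt{\ln(eN/K)}$.*

*Proof.* With truthful bids, $\tilde\phi_i=w_i+v_iz_i-\zeta_i$, where $z_i=\eta_i+\eta_i'$ and $0\le\zeta_i\le4\tau$. Let $\bar W$ be an optimal set for the values $w_i$. Comparing the total scores of $W$ and $\bar W$ gives
$$\sum_{i\in W}w_i\ge\sum_{i\in\bar W}w_i-4K\tau+\sum_{i\in\bar W}v_iz_i-\max_{|S|\le K}\sum_{i\in S}v_iz_i.$$
The third term on the right has mean zero. The maximum is over at most $(eN/K)^K$ sub-Gaussian variables, each with variance proxy $2K\sigma^2$. Its mean is therefore at most $2K\sigma\sqrt{\ln(eN/K)}$. □

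For $\ell\ge\ell_{\min}$, the choice $\tau=\ell/8$ satisfies $\tau\ge\sigma/2$ and gives loss at most $\ell$.

## 5 THE SELLER'S PROFIT WITH VARIABLE WINNERS

We use the random sampling mechanism [1], with a discount that offsets the handicap.

> **Sub-mechanism 3: Perturbed RSM**
>
> Assign each buyer to $S_1$ or $S_2$ by a fair coin. Let $\pi_j$ maximize $R_j(\pi)=\pi\,|\{i\in S_j:b_i\tilde\alpha_i\ge\pi\}|$ over $\pi\in[0,1]$. Set $T_i=(\pi_2-4\tau)_+$ for $i\in S_1$, and $T_i=(\pi_1-4\tau)_+$ for $i\in S_2$.

**Theorem 5.1.** *Sub-mechanism 3 has profit loss at most $4\tau+5\sigma\sqrt{\ln(1/\sigma)}+4/\sqrt N$.*

*Proof.* A winner pays $T_i+\zeta_i-2c_i\eta_i'\ge T_i+\zeta_i-2|\eta_i'|$. Let $\pi$ be the price computed from the other group. If $\pi>4\tau$, then almost surely $\pi-2\tau<T_i+\zeta_i<\pi$. So in all cases buyer $i$ pays at least
$$\pi\,\mathbf 1[v_i\tilde\alpha_i\ge\pi]-4\tau-2|\eta_i'|.$$
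The expected profit is thus at least $\mathbb E[R_1(\pi_2)+R_2(\pi_1)]-N(4\tau+2\sigma)$.

Let $M=\sup_{\pi\in[0,1]}|R_1(\pi)-R_2(\pi)|$. Sort the buyers by score. Then $M$ is at most the largest absolute value of an $N$-step simple random walk, so $\mathbb EM\le2\sqrt N$ by Doob's inequality. Moreover,
$$R_1(\pi_2)+R_2(\pi_1)\ge R_2(\pi_2)+R_1(\pi_1)-2M\ge\max_{\pi\in[0,1]}(R_1+R_2)(\pi)-2M.$$

Let $\pi^*\le1$ attain $\overline{\rm OPT}({\rm SP})$, and put $t=2\sigma\sqrt{\ln(1/\sigma)}$. Each buyer has $v_i\tilde\alpha_i\ge w_i-t$ with probability at least $1-e^{-t^2/(4\sigma^2)}=1-\sigma$. Evaluating at the price $(\pi^*-t)_+$ shows that the expected maximum is at least $\overline{\rm OPT}({\rm SP})-N(t+\sigma)$. Summing the losses and using $\ln(1/\sigma)\ge1$ proves the theorem. □

Again, $\tau=\ell/8$ is admissible and gives loss at most $\ell$ whenever $\ell\ge\ell_{\min}$.

## 6 LIMITS OF PRODUCTION TRUTHFULNESS

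Incentive constraints nearly determine the expected payments under each error law separately. We show that the payments required by two different laws are inconsistent with each other.

### 6.1 One Buyer and Two Error Laws

A *one-buyer rule* consists of measurable functions $x(b,y)\in[0,1]$ and $p(b,y)$ of a bid $b$ and a test result $y$, with $|p(b,y)|\le1+|y|$. For $\xi\sim\mu$, put
$$X_\mu(b,a)=\mathbb E\,x(b,a+\sigma\xi),\qquad P_\mu(b,a)=\mathbb E\,p(b,a+\sigma\xi).$$
The rule is *$\omega$-truthful under $\mu$* if, for all $v,a\in[0,1]$, the bid $v$ maximizes $vaX_\mu(\cdot,a)-P_\mu(\cdot,a)$ up to $\omega$.

Consider two bids $t$ and $t+h$ with $h>0$, and put $D=X_\mu(t+h,a)-X_\mu(t,a)$. The two incentive constraints between these bids give
$$-\omega\le P_\mu(t+h,a)-P_\mu(t,a)-atD\le\omega+ahD.\tag{6}$$

For $0<L\le1/24$, define
$$I=[\tfrac23-L,\ \tfrac23+2L],\qquad v^+=\tfrac34,\qquad v^-=\big(\tfrac43+2L\big)^{-1}.$$
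Then $I\subseteq[5/8,3/4]$, $v^->1/2$ and $v^+-v^-\le2L$. The products $v^+a$ and $v^-a$ cross $1/2$ at $a^+=2/3$ and $a^-=2/3+L$, respectively. We measure the rule's distance from a threshold at value $1/2$ by
$$f(v,a)=\big|va-\tfrac12\big|\cdot\big|X_\mu(v,a)-\mathbf 1[va>\tfrac12]\big|.$$

**Lemma 6.1.** *Let $\mu,\nu$ satisfy (1). Suppose their moments agree up to order $r-1$ and differ by $\kappa\ne0$ at order $r$. There are $\Lambda\ge1$ and $\ell_0,\gamma>0$, depending only on $r$ and $\kappa$ and with $\Lambda\ell_0\le1/24$, such that the following holds.*

*Let $\sigma\le\ell\le\ell_0$ and $L=\Lambda\ell$. Suppose a rule is $\omega$-truthful under both $\mu$ and $\nu$, and that $f(v^+,\cdot)$ and $f(v^-,\cdot)$ each average at most $2\ell$ over $I$. Then $\omega\ge\gamma\sigma^{2r}/\ell^{2r-1}$.*

*Proof.* Let $\eta/\sigma\sim\mu$ and $\eta'/\sigma\sim\nu$ be independent, with $\Delta$ and $z$ as in Lemma 3.2. All implied constants depend only on $r$ and $\kappa$.

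*Step 1: Payments under each law.* Fix an integer $n\ge1$. Let $h=(v^+-v^-)/n$ and $t_j=v^-+jh$. Define
$$m(y)=\sum_{j=0}^{n-1}t_j\big(x(t_{j+1},y)-x(t_j,y)\big),\qquad\Pi(y)=p(v^+,y)-p(v^-,y).$$
Summation by parts gives
$$m(y)-\tfrac34\big(x(v^+,y)-x(v^-,y)\big)=nh\,x(v^-,y)-h\sum_{j=1}^nx(t_j,y)\in[-2L,2L].\tag{7}$$
In particular, $|m|\le1$.

For real $a$, let $Q(a)=\mathbb E[\Pi(a+\eta)-a\,m(a+\eta)]$. Define $Q'(a)$ in the same way with $\eta'$ in place of $\eta$. Summing (6) along the grid gives
$$|Q(a)|,\ |Q'(a)|\le\epsilon:=n\omega+2L/n\qquad\text{for }a\in[0,1].$$
For every real $a$, the payment bound gives $|Q(a)|,|Q'(a)|\le3+3|a|$.

*Step 2: Eliminating the payments.* Average each of these quantities over the *other* law's error. Both averages contain the term $\mathbb E\,\Pi(a+z)$, which cancels in their difference:
$$J(a):=\mathbb E\,Q(a+\eta')-\mathbb E\,Q'(a+\eta)=\mathbb E[\Delta\,m(a+z)].$$
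For $a\in I$, the points $a+\eta$ and $a+\eta'$ lie in $[0,1]$ unless the corresponding error exceeds $1/4$ in absolute value. By Markov's inequality, those events contribute $O(\sigma^r)$. Thus
$$|J(a)|\le2\epsilon+O(\sigma^r)\qquad(a\in I).\tag{8}$$

*Step 3: Isolating the $r$-th moment.* Fix a smooth function $g$ supported in $[-1,2]$ with $g^{(r-1)}=1$ on $[0,1]$. Put
$$g_L(a)=g\Big(\frac{a-2/3}{L}\Big),\qquad\psi(a)=g^{(r-1)}\Big(\frac{a-2/3}{L}\Big).$$
Both functions are supported in $I$. A change of variables gives $\int g_LJ=\int m(y)\,\mathbb E[\Delta\,g_L(y-z)]\,dy$.

Expand $g_L(y-z)$ in $z$ up to degree $r-1$. As a function of $y$, the remainder has $L^1$ norm at most $|z|^r\|g_L^{(r)}\|_1/r!=O(|z|^rL^{1-r})$. Lemma 3.2 and $|m|\le1$ then give
$$\int g_LJ=\frac{(-1)^{r-1}\kappa\,\sigma^r}{(r-1)!\,L^{r-1}}\int m\psi+O\big(\sigma^{r+1}L^{1-r}\big).$$
By (8), the left side is $O(L\epsilon+L\sigma^r)$. Therefore
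$$\frac1L\Big|\int m\psi\Big|=O\Big(\frac\sigma L+L^{r-1}+\frac{\epsilon L^{r-1}}{\sigma^r}\Big).\tag{9}$$

*Step 4: The left side of (9) is close to $3/4$.* We make three replacements in $\int m\psi$.

First, by (7), replacing $m$ with $\frac34(x(v^+,\cdot)-x(v^-,\cdot))$ costs $O(L^2)$.

Second, replacing $x(v^\pm,\cdot)$ with $X_\mu(v^\pm,\cdot)$ costs at most $\mathbb E|\eta|\,\|\psi'\|_1=O(\sigma)$ for each sign.

Third, let $e(a)=|X_\mu(v^\pm,a)-\mathbf 1[a>a^\pm]|\le1$. The hypothesis on $f$ gives $\int_I|a-a^\pm|\,e(a)\,da\le12L\ell$. Splitting at $|a-a^\pm|=\sqrt{L\ell}$ yields $\int_Ie\le14\sqrt{L\ell}$. Replacing $X_\mu(v^\pm,\cdot)$ with $\mathbf 1[a>a^\pm]$ therefore costs $O(\sqrt{L\ell})$.

What remains is $\frac34\int_{a^+}^{a^-}\psi=\frac34L$. Combining this with (9), and using $\sigma\le\ell$ and $r\ge2$, we obtain
$$1\le C\big(L+\Lambda^{-1/2}+\epsilon L^{r-1}/\sigma^r\big).$$

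*Step 5: Choosing the parameters.* Take $\Lambda$ large and then $\ell_0$ small, so that $C(L+\Lambda^{-1/2})\le1/2$. We may assume $C\ge1$. Then, for every $n$,
$$n\omega+2L/n\ge L\delta,\qquad\text{where }\delta=(\sigma/L)^r/(2C)\le1.$$
Taking $n=\lceil4/\delta\rceil\le5/\delta$ gives $\omega\ge L\delta^2/10$, which is the claimed bound. □

### 6.2 Welfare and Profit

**Theorem 6.2.** *Let $r(\mathcal F)=r<\infty$. There are $\ell_0,\gamma>0$, depending only on $\mathcal F$, such that in either problem $\omega^*(\ell)\ge\gamma\sigma^{2r}/\ell^{2r-1}$ for all $\sigma\le\ell\le\ell_0$.*

*Proof.* Choose $\mu,\nu\in\mathcal F$ with different $r$-th moments, and take $L$, $I$ and $v^\pm$ from Lemma 6.1. Consider an $\omega$-production-truthful mechanism with loss at most $\ell$.

In each problem we draw the buyers' types $(v_i,\bar\alpha_i)$ independently and give all errors the law $\mu$. Fix one buyer and average over the other buyers' types, truthful bids and errors. This produces a one-buyer rule that is $\omega$-truthful under both $\mu$ and $\nu$. It remains to find a buyer whose rule satisfies the hypothesis on $f$.

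*Welfare.* For $i\le K$, draw $v_i$ uniformly from $\{v^-,v^+\}$ and, independently, $\bar\alpha_i$ uniformly from $I$. Give $K$ further buyers the type $(1,1/2)$, and give the rest rate $0$. Since $\sum_ix_i\le K$,
$$\overline{\rm OPT}({\rm SW})=\frac K2+\sum_{i\le K}\big(w_i-\tfrac12\big)_+,\qquad\sum_iw_ix_i\le\frac K2+\sum_{i\le K}\big(w_i-\tfrac12\big)x_i.$$
The expected difference is at most $K\ell$. It is also at least the sum, over $i\le K$, of the mean of $f(v_i,\bar\alpha_i)$ under buyer $i$'s rule. Some buyer therefore has mean at most $\ell$, and hence mean at most $2\ell$ for each of $v^\pm$.

*Profit.* We may assume $\omega\le\ell/3$, since otherwise the bound follows from $\sigma\le\ell$. Draw every $\bar\alpha_i$ uniformly from $I$ and set $v_i=1/(2\bar\alpha_i)$. Then $\overline{\rm OPT}({\rm SP})=N/2$, so some buyer's expected payment is at least $1/2-\ell$.

Consider her rule and fix $a\in I$. Put $v_0=1/(2a)$, abbreviate $X(v)=X_\mu(v,a)$, and let $U(v)=vaX(v)-P_\mu(v,a)$. Definition 2.1 gives $U\ge-\omega$.

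If $va\le1/2$, the constraint that type $v_0$ does not gain by bidding $v$ gives
$$U(v_0)\ge U(v)+\big(\tfrac12-va\big)X(v)-\omega\ge f(v,a)-2\omega.$$
If $va>1/2$, adding the two constraints between $v$ and $v_0$ gives $(va-\frac12)(X(v)-X(v_0))\ge-2\omega$. Hence $f(v,a)\le\frac12(1-X(v_0))+2\omega$.

In both cases,
$$f(v,a)\le U(v_0)+\tfrac12\big(1-X(v_0)\big)+3\omega=\tfrac12-P_\mu(v_0,a)+3\omega.$$
The right side averages at most $\ell+3\omega\le2\ell$ over $I$. □

Knowing the error law does not improve the rate if the seller also wants to keep the guarantee of [8].

**Corollary 6.3.** *Let $\mathcal F=\{\mu\}$, where $\mu$ has positive variance. Among test-truthful mechanisms with loss at most $\ell$, the optimal production error is $\Theta(\sigma^4/\ell^3)$ for $\ell_{\min}\le\ell\le\ell_0$. The constants and $\ell_0$ depend only on $\mu$.*

*Proof.* The one-buyer rules of a test-truthful mechanism are $0$-truthful under $\delta_0$. The proof of Theorem 6.2 uses the loss guarantee and the bound $U\ge-\omega$ only under $\mu$. It therefore applies with $\nu=\delta_0$ and $r=2$. For the upper bound, use the mechanisms for $\mathcal F_{\rm all}$ with $\mu_0=\delta_0$, together with Remark 1. □

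### 6.3 Exact Truthfulness and Deterministic Auctions

A uniform lottery guarantees a $K/N$ fraction of the optimal welfare. Under the sub-Gaussian assumption alone, exact truthfulness allows only a constant factor more.

**Theorem 6.4.** *Let $\mathcal F=\mathcal F_{\rm all}$, and let a mechanism with at most $K$ winners be $\omega$-production-truthful. Suppose that either (a) $\omega=0$, or (b) the mechanism is deterministic and $\omega<\sigma/16$. Then the fraction of the optimal welfare that it guarantees is at most*
$$\frac{2K}{N-K+1}+\frac{8\omega}{\sigma}.$$

*Proof.* Fix $\lambda\in(8\omega/\sigma,1/2)$. Fix the bids and improvements of all buyers but one, and give those buyers zero error. Let $x(b,y)$ be the remaining buyer's allocation. We claim that
$$x(1,1)-x(\lambda,1)=x(1,\lambda)-x(\lambda,\lambda).\tag{10}$$

Divide the test results in $[\lambda,1]$ into equal steps of length $2d$, with $\sigma/2\le d\le\sigma$. It suffices to show that $x(1,\cdot)-x(\lambda,\cdot)$ agrees at consecutive points $y$ and $y'=y+2d$.

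Take a bid grid $t_j$ on $[\lambda,1]$ with step $h$, and put $D_j(y)=x(t_{j+1},y)-x(t_j,y)$. Apply (6) in three admissible situations: improvement $y$ with no error, improvement $y'$ with no error, and improvement $y+d$ with error $\pm d$. Subtract the average of the first two from the third. The payments cancel, leaving
$$\frac{\lambda d}2\,|D_j(y')-D_j(y)|\le2\omega+\frac h2\big(|D_j(y)|+|D_j(y')|\big).$$
In case (a), (6) also gives $D_j\ge0$, so the right sides sum over $j$ to at most $h$. Letting $h\to0$ proves the claim. In case (b), we have $\lambda d/2>2\omega$. For small $h$, each integer $D_j(y')-D_j(y)$ must then be zero, which again proves the claim.

From (10), $x(1,1)\le x(\lambda,1)+x(1,\lambda)$. Now construct a random instance with no errors. Give $K-1$ uniformly chosen buyers the type $(1,1)$. Give every other buyer the type $(\lambda,1)$ or $(1,\lambda)$ by a fair coin.

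A uniformly chosen buyer among these others wins with probability at most $K/(N-K+1)$. Change her type to $(1,1)$. By the inequality above, she now wins with probability at most $2K/(N-K+1)$. By symmetry, she is uniformly distributed among the $K$ buyers of type $(1,1)$ in the final instance.

The optimum of that instance is $K$. The expected welfare is at most $2K^2/(N-K+1)+\lambda K$. Let $\lambda$ decrease to $8\omega/\sigma$. □

## 7 RELATED WORK

**Pricing FL.** The setting, the score-based template, and the distinction between test and production improvements are due to Li et al. [8]. They bound the effect of test errors on auctions designed for test utility. We optimize over all mechanisms for production utility. Section 5 uses the random sampling approach of [1].

**Auctions with estimated quality.** Bax et al. [3] and Xu et al. [15] study and correct the bias caused by selecting advertisements on noisy estimates. Wilkens and Sivan [14] show that truthful pay-per-click payments are fragile under errors in click-through rates. The data-driven mechanisms of Bergemann et al. [4] use an estimator that arrives after allocation and enters only the transfers. They are exactly truthful for unbiased estimators and linear utilities, and approximately truthful at essentially the estimator's convergence rate more generally. In our setting the estimate also determines the allocation, so unbiasedness is not enough.

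Two independent unbiased evaluations would remove the bias: one could select with the first and bill with the second. Splitting a test set does not remove an error common to all its parts, such as a shift between the test and production populations. Independent sampling noise of a fixed law can be simulated inside a mechanism. Hence Theorem 6.2 still applies to the common error, provided the simulated mechanism obeys the payment bound.

**Uncertain values and approximate truthfulness.** Chiesa, Micali and Zhu [5] prove that dominant-strategy auctions cannot substantially beat a lottery when bidders know their values only up to an interval. Theorem 6.4 is similar in spirit, but our seller observes an unbiased and arbitrarily accurate signal of the uncertain factor. Balseiro, Besbes and Castro [2] quantify the revenue gained from approximate truthfulness with one buyer, and also find that randomization is needed. Random perturbation as a route to approximate truthfulness appears in [9] and is combined with payments in [6]. Critical-bid payments and inequality (6) are the standard tools of [11].

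**Adding and subtracting noise.** This device comes from selective inference [7, 13] and self-supervised denoising [10, 12]. In particular, the exchangeability argument for a known error law appears in [10]. To our knowledge, the analysis of incentives under a mismatched law, the exponent $2r$, and the matching lower bounds are new.

## 8 CONCLUSIONS

In the model and ranges of Theorem 3.1, the attainable production truthfulness of an FL auction is determined by the first moment of the test error that the seller does not know. Each further known moment improves the incentive error by a factor of order $(\sigma/\ell)^2$, and exact truthfulness requires the whole law. We have not optimized the constants or determined the trade-off below the noise floor. Errors that are correlated across buyers, and buyers who see their test results before bidding, also remain open.
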